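# Sharp global convergence rates for nonlinear GCR and Galerkin methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)=0$, where $F$ is strongly monotone with constant $m$ and Lipschitz continuous with constant $M$. Let $\kappa=M/m$. For linear $F$, the generalized conjugate residual method (GCR) and the Galerkin method need $O(\kappa)$ iterations per digit. We prove that for nonlinear $F$, in sufficiently high dimension, both need order $\kappa^2$ iterations per digit in the worst case. This holds even if all residuals are stored and every subspace problem is solved exactly and globally. For symmetric Jacobians, GCR needs order $\kappa$ instead of $\sqrt\kappa$. The examples are smooth, with a Hessian bound that depends on $\kappa$ and on the number of iterations. We then replace the orthogonality relation of Nonlinear Orthomin(1) by a secant relation. This leads to a parameter-free subspace method which reduces to GCR for linear systems. It needs $O(\kappa)$ search directions per digit in general and $O(\sqrt\kappa)$ for symmetric Jacobians. Both orders are optimal for methods that search in the span of residuals.

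*Keywords:* Nonlinear algebraic systems, Orthomin, GCR, Galerkin method, monotone operators, worst-case convergence.

## 1. Introduction

Many discretized convection–diffusion problems lead to a system

$$F(x)=0 \tag{1.1}$$

whose Jacobian is positive definite but not symmetric. We assume that $F$ maps a real Hilbert space into itself and that, for some $0<m\le M$,

$$\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2,\qquad \|F(x)-F(y)\|\le M\|x-y\|. \tag{1.2}$$

Then (1.1) has a unique solution $x^*$. Let $\mathcal F(\kappa)$ be the class of these operators with $M/m\le\kappa$. We call $F$ *smooth* if it is $C^\infty$ and $F''$ is bounded, and *symmetric* if it is a gradient. The *worst-case factor* of a method is the infimum of the numbers $\rho$ for which

$$\|F(x_n)\|\le C(\kappa,\rho)\,\rho^n\,\|F(x_0)\|$$

holds throughout the class, for all dimensions, all $x_0$ and all $n$. The number of iterations per digit is then of order $1/(1-\rho)$.

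Daniel [5] analyzed a conjugate gradient method for symmetric operators. Chronopoulos [4] introduced Nonlinear Orthomin(1) for nonsymmetric ones. Under (1.2) and a bound on $F''$, he proved global convergence and the asymptotic bound $1-\kappa^{-2}$ for the ratio of successive squared residual norms. Zarantonello's fixed-step iteration [23] satisfies the same bound. For strongly nonsymmetric problems, [4, Section 7] points to methods such as GCR [9] that store more vectors, and leaves their nonlinear extensions open.

For linear systems the extra storage pays. Full GCR is equivalent to GMRES and has $1-\rho$ of order $1/\kappa$ [3]. The same is true of the Galerkin method, also called FOM [18]. Globally convergent nonlinear methods with longer recurrences were given in [1]. Methods based on linearized least-squares problems are studied in [11,12,21,22]. To our knowledge, it was not known whether the speedup of the linear theory survives globally under (1.2), even with exact solution of the subspace problems.

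We prove that it does not, and we show how to recover it. The table gives the order of $1/(1-\rho)$ as $\kappa\to\infty$, with one iteration counted for each new search direction.

| Method | Class | Linear $F$ | Nonlinear $F$ | Nonlinear result |
|---|---|---|---|---|
| Full GCR | general | $\kappa$ | $\kappa^2$ | Theorem 3.2 |
| Full GCR | symmetric | $\sqrt\kappa$ | $\kappa$ | Theorem 3.2 |
| Galerkin | general | $\kappa$ | $\kappa^2$ | Theorem 4.2 |
| Galerkin | symmetric | $\sqrt\kappa$ | $\sqrt\kappa$ | known [8,15] |
| Algorithm 5.3 | general | $\kappa$ | $\kappa$ | Theorem 5.4 |
| Algorithm 5.3 | symmetric | $\sqrt\kappa$ | $\sqrt\kappa$ | Theorem 5.4 |

The first lower bound comes from an operator on which GCR, with any truncation or restarting, generates the same iterates as the one-step minimal residual method. So do Nonlinear Orthomin($k$) and Newton's method with exact line search. Throughout, an exact minimization means a global minimization on the line or subspace.

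The closest negative results known to us concern symmetric problems. Knyazev and Lashuk [13] showed that variable preconditioning can reduce conjugate gradients to the speed of steepest descent, even with full orthogonalization. Das Gupta et al. [6] gave unfavorable examples for short nonlinear conjugate gradient recurrences. Our examples use one fixed operator and allow unlimited storage.

The order $\kappa$ itself is attained by the extragradient method [14,20], whose steplength is restricted by a Lipschitz constant. We obtain it from residual orthogonality and residual minimization alone.

In Section 2, we define the methods and record the classical bounds. In Sections 3 and 4, we prove the lower bounds for the minimal residual and Galerkin methods. In Section 5, we introduce the secant steplength and prove the optimal rates. In Section 6, we treat inexact line searches. Section 7 contains conclusions.

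## 2. The minimal residual and Galerkin methods

In this section, we state the direct nonlinear extensions of the two classical projection methods. Put

$$V_n=\operatorname{span}\{F(x_0),\dots,F(x_{n-1})\},\qquad V_0=\{0\}.$$

Every algorithm stops if it finds a zero residual.

**Algorithm 2.1.** Minimal residual methods.

(0) Choose $x_0$.

**For** $n=0$ **Until** Convergence **Do**

(1) Choose a subspace $S_n$ with $F(x_n)\in S_n\subset V_{n+1}$;

(2) Let $x_{n+1}$ minimize $\|F(x)\|$ on $x_n+S_n$;

**EndFor.**

A minimizer exists because $\|F(x)\|\ge m\|x-x^*\|$. The choice $S_n=V_{n+1}$ gives full nonlinear GCR. Smaller subspaces give truncated and restarted versions, and the choice may be adaptive.

**Algorithm 2.2.** Galerkin method.

(0) Choose $x_0$.

**For** $n=1$ **Until** Convergence **Do**

(1) Find $x_n\in x_0+V_n$ with $F(x_n)\perp V_n$;

**EndFor.**

The projected equation again satisfies (1.2), so $x_n$ exists and is unique. If $F=\nabla f$, then $x_n$ minimizes $f$ on $x_0+V_n$.

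The following bounds are standard.

**Proposition 2.3.** *Let $F\in\mathcal F(\kappa)$.*

(i) *Algorithm 2.1 satisfies $\|F(x_{n+1})\|\le(1-\kappa^{-2})^{1/2}\|F(x_n)\|$. For symmetric $F$, the factor may be replaced by $(\kappa-1)/(\kappa+1)$.*

(ii) *In Algorithm 2.2, the distances $d_n=\operatorname{dist}(x^*,x_0+V_n)$ satisfy $d_{n+1}^2\le(1-\kappa^{-2})d_n^2$ and $\|x_n-x^*\|\le\kappa d_n$.*

**Proof.** The map $T=I-cF$ is a contraction with the factor stated in (i), for $c=m/M^2$ in general and for $c=2/(M+m)$ in the symmetric case. Since $cF(x)=x-Tx$ and $cF(Tx)=Tx-T^2x$, statement (i) follows.

For (ii), orthogonality gives

$$d_n^2-d_{n+1}^2=\frac{\langle F(x_n),x_n-x^*\rangle^2}{\|F(x_n)\|^2}\ge\kappa^{-2}\|x_n-x^*\|^2\ge\kappa^{-2}d_n^2 .$$

Also, for every $y\in x_0+V_n$,

$$m\|x_n-x^*\|^2\le\langle F(x_n),y-x^*\rangle\le M\|x_n-x^*\|\,\|y-x^*\|.\qquad\square$$

**Remark 2.4.** No method that enlarges its search space by one residual per iteration has a factor below $(\kappa-1)/(\kappa+1)$; cf. [2]. To see this, let $S$ be the unilateral shift on $\ell^2$, and take $F(x)=(aI-bS)x-e_0$ and $x_0=0$, with $a=(M+m)/2$ and $b=(M-m)/2$. After $n$ iterations every available residual has the form $-\sum_{j\le n}\gamma_je_j$ with $\sum_j\gamma_j(a/b)^j=1$. Its norm is therefore at least $(b/a)^n/\sqrt{n+1}$. For symmetric operators, the corresponding classical limit is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [15].

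## 3. Lower bounds for the minimal residual methods

In this section, we prove that Proposition 2.3(i) has the correct order for every version of Algorithm 2.1. We first prescribe the iterates and residuals. We then add coordinates in which $F$ vanishes at the iterates but is large away from them. These coordinates never enter a search space, and they make all other points of that space worse than the prescribed iterate.

Fix $N\ge1$ and $0<s\le\frac14$. Put

$$q=\sqrt{1-s^2},\qquad \beta=q(1-s)\in[\tfrac23,1].$$

Let $E$ have the orthonormal basis $e_0,\dots,e_{N+2}$, and let $E_n=\operatorname{span}\{e_0,\dots,e_n\}$. For $0\le n\le N+1$, define

$$u_n=s\sum_{j=n+1}^{N+1}q^je_j+q^{N+2}e_{N+2},\qquad x_n=q^ne_n+u_n,\qquad A_n=u_n+E_n .$$

Then $\|u_n\|=q^{n+1}$ and $x_n\in A_n\subset A_{n+1}$. The intended values of $F$ are

$$g_n=x_n-x_{n+1}=q^n(e_n-\beta e_{n+1}),\qquad 0\le n\le N. \tag{3.1}$$

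Both $\|x_n\|$ and $\|g_n\|$ lie between $q^n$ and $\sqrt2\,q^n$. From now on, $n$ and $k$ range over $0,\dots,N$.

The first lemma is an instance of smooth convex interpolation; cf. [19].

**Lemma 3.1.** *Let $\mu=1/16$. There is a convex function $h$ on $E$, with a $48$-Lipschitz gradient, such that*

$$\mu x+\nabla h(x)=g_n+\mu(x-x_n)\qquad\text{whenever }\|x-x_n\|\le q^n/24 .$$

**Proof.** The number $q^{-2n}\langle g_n,x_n-x_k\rangle$ equals $1-s$ for $k<n$, equals $1+\beta^2$ for $k=n+1$, and equals $1-\beta sq$ for $k>n+1$. In each case it is at least $\frac34$. Define the affine functions

$$\ell_n(x)=\tfrac38q^{2n}-\tfrac\mu2\|x_n\|^2+\langle g_n-\mu x_n,x-x_n\rangle .$$

For $k\ne n$, the bound $\|x_k-x_n\|^2\le4(q^{2k}+q^{2n})$ gives

$$\ell_k(x_k)-\ell_n(x_k)=\tfrac38(q^{2k}-q^{2n})+\langle g_n,x_n-x_k\rangle-\tfrac\mu2\|x_k-x_n\|^2\ge\tfrac14(q^{2k}+q^{2n}).$$

We also have $\|\nabla\ell_n\|\le2q^n$ and $2q^k(q^k+q^n)\le3(q^{2k}+q^{2n})$. Hence $\max_n\ell_n=\ell_k$ on the ball of radius $q^k/12$ about $x_k$.

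Let $h$ be the Moreau envelope

$$h(x)=\min_y\Big\{\max_n\ell_n(y)+24\|x-y\|^2\Big\}.$$

It is convex and has a $48$-Lipschitz gradient. If $\|x-x_k\|\le q^k/24$, then $y=x-\nabla\ell_k/48$ lies in the ball above and satisfies the optimality condition. Thus $\nabla h(x)=\nabla\ell_k=g_k-\mu x_k$. $\square$

**Theorem 3.2.** *There are absolute constants $1<C<\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$ and $N\ge1$.*

(i) *There are a smooth $F\in\mathcal F(\kappa)$ on $\mathbb R^{2N+7}$ and a point $x_0$ for which all versions of Algorithm 2.1 generate the same iterates $x_0,\dots,x_N$, and*

$$\|F(x_n)\|^2\ge(1-C/\kappa^2)^n\,\|F(x_0)\|^2,\qquad n\le N.$$

*In addition, $F'(x_n)F(x_n)=F(x_n)$ for $n\le N$.*

(ii) *There are a smooth symmetric $F\in\mathcal F(\kappa)$ on $\mathbb R^{2N+7}$ and a point $x_0$ for which all versions generate the same iterates $x_0,\dots,x_N$, and*

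$$\|F(x_n)\|^2\ge(1-C/\kappa)^n\,\|F(x_0)\|^2,\qquad n\le N.$$

**Proof.** We construct $F$ so that, for every $n\le N$,

$$F(x_n)=g_n,\quad\text{and $x_n$ is the unique minimizer of $\|F\|$ on $A_n$.} \tag{3.2}$$

Suppose that (3.2) holds and that the algorithm has produced $x_0,\dots,x_n$, with $n<N$. Then $x_n+S_n$ lies in $A_{n+1}$ and contains $x_n-g_n=x_{n+1}$. So the next iterate is $x_{n+1}$. Consequently,

$$\|F(x_n)\|^2=(1-s^2)^n\|F(x_0)\|^2. \tag{3.3}$$

The construction has five parts.

*Firstly, we define two auxiliary maps.* Let $H=E\times E\times\mathbb R$, with points $z=(x,y,t)$. We identify $x\in E$ with $(x,0,0)$ and write $v_n=z-x_n$. On $H$, define

$$Q_n=I+w_nw_n^{\mathrm T},\qquad w_n=e_n+(2/\beta)e_{n+1}.$$

Then

$$I\preceq Q_n\preceq11I,\qquad Q_ng_n=-(\beta+2/\beta)q^ne_{n+1},\qquad\|Q_ng_n\|\le4q^n. \tag{3.4}$$

Let $a=1/200$, and let $B_n(j)$ be the closed ball in $H$ of radius $jaq^n$ about $x_n$. The balls $B_n(8)$ are disjoint, because $\|x_k-x_n\|\ge q^k$ for $k<n$. Lemma 3.1 applies to the $x$-component of each of their points.

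Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_{n,j}(z)=\chi(\|v_n\|/(jaq^n))$. This function equals $1$ on $B_n(j)$ and vanishes outside $B_n(2j)$. Define

$$G(z)=\mu z+\nabla h(x)+\sum_n\Big[-\mu\chi_{n,1}v_n+s\nabla\big(\tfrac12\chi_{n,2}\langle Q_nv_n,v_n\rangle\big)\Big],$$

$$\Theta(z)=\sum_n\chi_{n,4}\,\langle x-x_n,y\rangle+\Big(1-\sum_n\chi_{n,2}\Big)\,t\|z\| .$$

The field $\chi_{n,1}v_n$ is radial about $x_n$, so $G$ is a gradient. Also, $G$ maps $E$ into $E$.

The first and second derivatives of $\chi_{n,j}$ are $O(q^{-n})$ and $O(q^{-2n})$. On $B_n(8)$, the three functions $\langle Q_nv_n,v_n\rangle$, $\langle x-x_n,y\rangle$ and $t\|z\|$ have values $O(q^{2n})$, gradients $O(q^n)$ and Hessians $O(1)$. The function $t\|z\|$ is $C^1$, and its Hessian has norm at most $3$ for $z\ne0$. All these bounds are independent of $s$ and $N$.

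Hence an absolute constant $C_1\ge1$ bounds the Hessians of $\Theta$ and of $\frac12\chi_{n,2}\langle Q_nv_n,v_n\rangle$. The Lipschitz constant of $G$ is also bounded by an absolute constant. Put $\epsilon=\mu/(4C_1)$, and assume from now on that $s\le\epsilon$.

*Secondly, we obtain strongly monotone operators.* Let $\lambda^-=0$ and $\lambda^+=1/s$, and define

$$\widetilde F^\pm(z)=G(z)+\epsilon\,(\pm\nabla_x\Theta,\ \nabla_y\Theta,\ \partial_t\Theta)+\lambda^\pm(0,y,t).$$

The operator $\widetilde F^+$ is a gradient. Both operators are Lipschitz continuous, so monotonicity can be checked on their Jacobians almost everywhere.

Outside the balls $B_n(2)$, the symmetric part of the Jacobian is at least

$$(\mu-C_1s-C_1\epsilon)I\succeq\tfrac12\mu I.$$

On $B_n(2)$, we have

$$G(z)=g_n+\mu(1-\chi_{n,1})v_n+sQ_nv_n,\qquad\Theta(z)=\langle x-x_n,y\rangle . \tag{3.5}$$

The factor $1-\chi_{n,1}$ is nonnegative and nondecreasing in $\|v_n\|$, so $G'\succeq sI$ there. For the minus sign, the term containing $\Theta$ has a skew-symmetric Jacobian. For the plus sign, its quadratic form at $(\xi,\eta,\tau)$ is

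$$2\epsilon\langle\xi,\eta\rangle\ge-\tfrac s2\|\xi\|^2-\tfrac1s\|\eta\|^2,$$

and the last term is absorbed by $\lambda^+$. Thus both operators are strongly monotone with constant $s/2$.

Let $\sigma=400$ and $P(x,y,t)=(x,\sigma y/\epsilon,\sigma t/\epsilon)$. Put

$$F^\pm(z)=P\widetilde F^\pm(Pz).$$

Since $P\succeq I$, the monotonicity constant $s/2$ is retained. The operator $F^+$ is still a gradient. The Lipschitz constants of $F^-$ and $F^+$ are at most $C_2$ and $C_2/s$, for an absolute constant $C_2\ge3$.

*Thirdly, we verify* (3.2). On $E$, both operators are given by

$$F(x)=\Big(G(x),\ \ \sigma\sum_k\chi_{k,4}\,(x-x_k),\ \ \sigma\big(1-\sum_k\chi_{k,2}\big)\|x\|\Big).$$

In particular, $F(x_n)=g_n$. Let $x\in A_n$ with $x\ne x_n$.

If $x$ lies in none of the balls $B_k(4)$, the third component gives

$$\|F(x)\|\ge\sigma\|x\|\ge\sigma q^{n+1}>\|g_n\|.$$

Suppose that $x\in B_k(4)$. Then $k\le n$, because for $k>n$ the $e_k$-coordinates of $x$ and $x_k$ differ by $(1-s)q^k$. If $x\notin B_k(1)$, the second component gives

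$$\|F(x)\|\ge\sigma aq^k=2q^k>\|g_n\|.$$

It remains to consider $x=x_k+v\in B_k(1)$. By (3.5), $F(x)=(g_k+sQ_kv,\ \sigma v,\ 0)$, so

$$\|F(x)\|^2\ge\|g_k\|^2+2s\langle Q_kg_k,v\rangle+\sigma^2\|v\|^2 .$$

If $k=n$, then $0\ne v\in E_n$, and the middle term vanishes by (3.4). Thus $\|F(x)\|>\|g_n\|$. If $k<n$, minimizing the right-hand side over $v$ gives

$$\|F(x)\|^2\ge\|g_k\|^2-16s^2q^{2k}/\sigma^2>(1-s^2)\|g_k\|^2\ge\|g_n\|^2 .$$

This proves (3.2).

*Fourthly, we smooth the operators.* Each $F^\pm$ is affine near every $x_n$. Convolve it with an even, nonnegative $C^\infty$ kernel of mass one and small support. The result is smooth and has the same constants in (1.2). It is a gradient in the plus case, and it is unchanged on fixed small balls about the $x_n$.

On the part of $A_n$ outside the ball about $x_n$, the function $\|F^\pm\|-\|g_n\|$ has a positive lower bound, by continuity and growth at infinity. The convolutions converge uniformly as the support shrinks. So (3.2) persists.

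*Finally, in the minus case, we adjust the Jacobians at the iterates.* Put

$$f_n=\frac{g_n}{\|g_n\|},\qquad b_n=\frac{e_{n+1}}{\langle e_{n+1},f_n\rangle}-f_n,\qquad R_n=I+f_nb_n^{\mathrm T}.$$

Here $b_n\perp f_n$ and $\|b_n\|=1/\beta\le\frac32$. Thus $\|R_n\|\le\frac52$, the symmetric part of $R_n$ is at least $\frac14I$, and $R_ng_n=g_n$. Let $T_n=F'(x_n)$. For $v\in E_n$, both $T_nv$ and $R_nv$ are orthogonal to $g_n$.

Given $r,\eta>0$, choose a $C^\infty$ function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|u\zeta'(u)|\le\eta$. A slowly varying function of $\log u$ has these properties. For $r$ small, $F$ is affine on the ball of radius $r$ about $x_n$. Replace it there by

$$F(x_n+v)=g_n+\big[T_n+\zeta(\|v\|)(R_n-T_n)\big]v .$$

The new Jacobian is within $\eta\|R_n-T_n\|$ of a convex combination of $T_n$ and $R_n$. For small $\eta$, (1.2) therefore holds with $m=s/4$ and $M=2C_2$.

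For $0\ne v\in E_n$ in this ball, $F(x_n+v)-g_n$ is nonzero and orthogonal to $g_n$. The changes near the other iterates tend to zero uniformly with $r$. So (3.2) persists for small $r$, and now $F'(x_n)g_n=g_n$.

Take $s=8C_2/\kappa$ for (i), and $s^2=2C_2/\kappa$ for (ii). For large $\kappa$ these choices satisfy $s\le\epsilon$, and (3.3) gives the theorem. $\square$

We next apply the example to methods that use the Jacobian. Write $r_n=-F(x_n)$. Nonlinear Orthomin($k$) minimizes $\|F(x_n+cp_n)\|$ over $c>0$, where

$$p_n=r_n-\sum_{j=\max(0,n-k)}^{n-1}\frac{\langle F'(x_n)r_n,F'(x_n)p_j\rangle}{\|F'(x_n)p_j\|^2}\,p_j .$$

The case $k=1$ is Algorithm 3.1 of [4], with the line minimization taken globally.

**Corollary 3.3.** *On the example of Theorem 3.2(i), with exact global line search, Nonlinear Orthomin($k$) for every $1\le k\le\infty$ and Newton's method generate the same iterates $x_0,\dots,x_N$.*

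**Proof.** Since $F'(x_n)r_n=r_n$, the Newton direction is $r_n$. For Orthomin($k$), assume inductively that $p_j=r_j\in E_n$ for $j<n$. Each numerator above then equals $\langle r_n,F'(x_n)p_j\rangle$, which vanishes by (3.2). Hence $p_n=r_n$. By (3.2), the line search along $r_n$ returns $x_{n+1}$. $\square$

The two parts of the theorem also determine the effect of the size of the nonsymmetric part.

**Corollary 3.4.** *Let $M/m\ge\kappa_0$ and $0\le\delta\le M$. On the $C^1$ operators satisfying* (1.2) *and $\|F'(x)-F'(x)^{\mathrm T}\|\le2\delta$, the worst-case factor $\rho$ of every version of Algorithm 2.1 satisfies*

$$\frac1{1-\rho}\asymp\frac Mm+\frac{\delta^2}{m^2},$$

*with absolute implied constants.*

**Proof.** We have $F(x-cF(x))=(I-cA)F(x)$, where $A$ is an average of Jacobians. Splitting $A$ into its symmetric and skew-symmetric parts gives

$$\|Av\|^2\le L\langle Av,v\rangle,\qquad L=2M+2\delta^2/m.$$

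The choice $c=1/L$ yields $\rho^2\le1-m/L$.

For the reverse estimate, use Theorem 3.2(ii) with $\kappa=M/m$. If $\delta/m\ge\kappa_0$, also use Theorem 3.2(i) with $\kappa=\delta/m$. Multiplying these examples by positive constants places them in the class and does not change their iterates. $\square$

## 4. A lower bound for the Galerkin method

In this section, we show that Proposition 2.3(ii) also has the correct order. Galerkin iterates are unique, so it suffices to prescribe $F$ at the iterates and extend it.

Data satisfying both inequalities (1.2) need not have an extension with the same constants [17]. The next lemma gives a condition under which only a fixed factor is lost. Its use of a fixed point on a simplex follows Debrunner and Flor [7].

**Lemma 4.1.** *Let finitely many pairs $(x_i,y_i)$ in a Euclidean space satisfy $\langle y_i-y_j,x_i-x_j\rangle\ge0$. Suppose that, for some $\Lambda>0$,*

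$$\Big\|\sum_i\gamma_iy_i\Big\|\le\Lambda\Big\|\sum_i\gamma_ix_i\Big\|\qquad\text{whenever }\sum_i\gamma_i=0. \tag{4.1}$$

*Then there is a monotone, $6\Lambda$-Lipschitz operator $G$ on the whole space with $G(x_i)=y_i$.*

**Proof.** By scaling, assume $\Lambda=1$. Let $X$ and $Y$ have the columns $x_i$ and $y_i$. Put $W=\frac12(X^{\mathrm T}Y+Y^{\mathrm T}X)$ and $b_i=\frac12W_{ii}$. For $p$ in the simplex $\Delta$ of probability vectors, define

$$w(x,p)=Wp-b+(X+Y)^{\mathrm T}(x-Xp).$$

Let $\Pi$ be the projection onto $\Delta$. Brouwer's theorem, applied to $p\mapsto\Pi(p+w(x,p))$, gives for each $x$ a point $p\in\Delta$ with

$$\langle w(x,p),p'-p\rangle\le0\qquad\text{for all }p'\in\Delta. \tag{4.2}$$

Set $G(x)=Yp+x-Xp$.

Take two pairs $(x,p)$ and $(x',p')$ satisfying (4.2). Put

$$\xi=X(p'-p),\qquad\eta=Y(p'-p),\qquad v=x'-x-\xi.$$

The corresponding values of $G$ differ by $d=\eta+v$. Adding the two inequalities (4.2) gives

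$$\langle\xi,\eta\rangle+\langle\xi+\eta,v\rangle\ge0 .$$

Therefore

$$\langle d,x'-x\rangle=\langle\eta+v,\xi+v\rangle\ge\|v\|^2\ge0.$$

By (4.1), $\|\eta\|\le\|\xi\|\le\|x'-x\|+\|v\|$. Hence

$$\|d\|\le\|x'-x\|+2\|v\|\le\|x'-x\|+2\big(\|d\|\,\|x'-x\|\big)^{1/2}.$$

It follows that $\|d\|\le(1+\sqrt2)^2\|x'-x\|$. Thus $G$ is well defined, monotone and $6$-Lipschitz.

For $x=x_i$, let $p$ be the $i$th vertex of $\Delta$. Then

$$w_i-w_j=\tfrac12\langle y_i-y_j,x_i-x_j\rangle\ge0.$$

So (4.2) holds, and $G(x_i)=y_i$. $\square$

**Theorem 4.2.** *Let $\kappa\ge500$, $N\ge2$ and $q^2=1-(250/\kappa)^2$. There are a smooth $F\in\mathcal F(\kappa)$ on $\mathbb R^{N+1}$ and a point $x_0\ne x^*$ for which Algorithm 2.2 satisfies*

$$\|F(x_n)\|\ge q^n\|F(x_0)\|,\qquad \operatorname{dist}(x^*,x_0+V_n)\ge\frac{q^n}{\sqrt2}\,\|x_0-x^*\|,\qquad n\le N .$$

The second inequality shows that no averaging of the iterates can improve the rate.

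**Proof.** Put $s=250/\kappa\le\frac12$, and define

$$\omega_0=\sqrt s,\qquad\omega_j=q^j\quad(1\le j\le N),\qquad\omega_{N+1}=0,$$

$$\alpha_0=\sqrt s,\qquad\alpha_j=sq^j\quad(1\le j<N),\qquad\alpha_N=q^N .$$

In an orthonormal basis $e_0,\dots,e_N$, let

$$x_0=0,\qquad x_n=\sum_{j<n}\alpha_je_j+\omega_ne_{n-1}\quad(1\le n\le N+1).$$

The prescribed values are $g_n=-\omega_ne_n$ for $n\le N$, and $g_{N+1}=0$. Write $x^*=x_{N+1}$.

*Firstly, we check monotonicity of the data.* For $1\le n\le N$,

$$\sum_{j\ge n}\alpha_j^2=q^{2n}. \tag{4.3}$$

Thus $\|x_n-x^*\|^2=2q^{2n}$ for these $n$, while $\|x_0-x^*\|^2=s+q^2\le2$. For $n<k\le N+1$, it follows that $\|x_n-x_k\|^2\le8q^{2n}$. Since $g_k\perp x_n-x_k$ and $g_n\perp x_n$,

$$\langle g_n-g_k,x_n-x_k\rangle=\omega_n\langle e_n,x_k\rangle\ge\omega_n\alpha_n\ge sq^{2n}\ge\tfrac s8\|x_n-x_k\|^2. \tag{4.4}$$

*Secondly, we check* (4.1). Let $\sum_{i=0}^{N+1}\gamma_i=0$, and put $\xi=\sum_i\gamma_ix_i$ and $T_j=\sum_{i>j}\gamma_i$. The coordinates of $\xi$ are

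$$\xi_j=\alpha_jT_j+\omega_{j+1}\gamma_{j+1},\qquad\text{where }\gamma_{j+1}=T_j-T_{j+1}.$$

Let $\theta_j=\alpha_j\omega_{j+1}$. From $2T_j(T_j-T_{j+1})\ge T_j^2-T_{j+1}^2$ we obtain

$$\xi_j^2\ge\omega_{j+1}^2\gamma_{j+1}^2+(\alpha_j^2+\theta_j)T_j^2-\theta_jT_{j+1}^2 .$$

The number $\alpha_j^2+\theta_j-\theta_{j-1}$ equals $s^2q^{2j-1}(q-s)$ for $2\le j<N$, and equals $q^{2N-1}(q-s)$ for $j=N$. Both are nonnegative. Also, $\theta_N=0$ and $\theta_1=sq^3\ge s/2$. Summing over $1\le j\le N$ gives

$$\|\xi\|^2\ge\sum_{j=2}^N\omega_j^2\gamma_j^2+\tfrac s2T_1^2 .$$

Now $\xi_0=\sqrt s\,T_1+(q+\sqrt s)\gamma_1$ and $q+\sqrt s\ge1$, so $|\gamma_1|\le\frac52\|\xi\|$. Since $T_0=-\gamma_0$, we also have

$$\omega_0|\gamma_0|=|\xi_0-q\gamma_1|\le\tfrac72\|\xi\|.$$

Altogether,

$$\Big\|\sum_i\gamma_ig_i\Big\|^2=\sum_{j=0}^N\omega_j^2\gamma_j^2\le25\|\xi\|^2. \tag{4.5}$$

*Thirdly, we extend the data.* Let $m=s/8$. By (4.4) and (4.5), Lemma 4.1 applies to the pairs $(x_i,g_i-mx_i)$ with $\Lambda=5+m$. The operator $F=G+mI$ satisfies $F(x_i)=g_i$, and it satisfies (1.2) with $M=31$. Thus $M/m=248/s<\kappa$.

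Mollify $F$, and restore its values at the points $x_i$ by adding multiples of fixed $C^\infty$ bump functions. The Lipschitz constant of the correction tends to zero with the mollification radius. We obtain a smooth interpolant in $\mathcal F(\kappa)$.

*Finally, we identify the iterates.* Inductively, $V_n=\operatorname{span}\{e_0,\dots,e_{n-1}\}$. Since $x_n\in V_n$ and $g_n\perp V_n$, the point $x_n$ is the unique Galerkin iterate. The two inequalities follow from $\|g_n\|=\omega_n$ and (4.3). $\square$

## 5. A secant steplength and optimal error bounds

In this section, we recover the rates of the linear theory. An exact line search from $x$ to $y=x-cF(x)$ gives the tangent relation

$$\langle F(y),F'(y)(y-x)\rangle=0,$$

which is relation (3.2) of [4] for this direction. We use instead the secant relation

$$\langle F(y),F(y)-F(x)\rangle=0. \tag{5.1}$$

For linear equations the two relations coincide.

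**Algorithm 5.1.** Secant minimal residual method.

(0) Choose $x_0$.

**For** $j=0$ **Until** Convergence **Do**

(1) Find any $c_j>0$ for which $x_j$ and $y_j=x_j-c_jF(x_j)$ satisfy (5.1);

(2) $d_j=F(x_j)-F(y_j)$;

(3) Choose $x_{j+1}$ with $\|F(x_{j+1})\|\le\min_{\tau\ge0}\|F(y_j+\tau d_j)\|$;

**EndFor.**

Step (3) can be a line search, so the storage is a fixed number of vectors. If it is a minimization over $x_j+\operatorname{span}\{F(x_j),F(y_j)\}$, then for linear equations the method is GCR restarted every two steps.

The correction by a residual difference is familiar from [14,16]. Residual estimates for the extragradient method based on (1.2) at three points appear in [10]. Here relation (5.1) removes the need for a restriction on $c_j$.

**Theorem 5.2.** *For every $F\in\mathcal F(\kappa)$ and every $x_0$, Algorithm 5.1 is well defined and*

$$\|F(x_{j+1})\|^2\le\Big(1-\frac{\sqrt2-1}{\kappa}\Big)\|F(x_j)\|^2 . \tag{5.2}$$

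**Proof.** Drop the index $j$, and scale so that $M=1$ and $\|F(x)\|=1$. For $y=x-cF(x)$ and $d=F(x)-F(y)$, condition (1.2) gives

$$\langle d,F(x)\rangle\ge mc,\qquad mc\le\|d\|\le c.$$

Hence $\langle F(y),d\rangle=\langle F(x),d\rangle-\|d\|^2$ is positive for $0<c<m$ and nonpositive for $c\ge1/m$. By continuity, step (1) has a solution.

For any solution $c$, put $D=\|d\|$. Since $F(y)\perp d$,

$$\|F(y)\|^2=1-D^2,\qquad D^2=\langle d,F(x)\rangle\ge mc. \tag{5.3}$$

If $c\ge\sqrt2-1$, the choice $\tau=0$ proves (5.2).

Otherwise, take $\tau=(1+c)/(2+c)$, so that $c<\tau<1$. Let $p=y+\tau d$ and $v=F(p)-F(y)$. Then $\|v\|\le\tau D$. Monotonicity between $p$ and $x$ gives

$$0\le\big\langle v-d,\,-cF(y)+(\tau-c)d\big\rangle\le-c\langle v,F(y)\rangle-(\tau-c)(1-\tau)D^2 .$$

Therefore

$$\|F(p)\|^2\le1-D^2\Big[1+\frac{2(\tau-c)(1-\tau)}c-\tau^2\Big]=1-\frac{D^2}{c(2+c)} .$$

By (5.3), the last fraction is at least $m/(2+c)\ge(\sqrt2-1)m$. $\square$

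We now combine the secant step with the two projection principles. The resulting method needs no knowledge of $m$, of $M$, or of whether $F$ is symmetric.

**Algorithm 5.3.** Secant GCR.

(0) Choose $x_0$ and set $V=\{0\}$.

**For** $j=0$ **Until** Convergence **Do**

(1) Compute $y_j$ as in Algorithm 5.1, and add $F(x_j)$ and $F(y_j)$ to $V$;

(2) Find $z_j\in x_0+V$ with $F(z_j)\perp V$, and add $F(z_j)$ to $V$;

(3) Let $x_{j+1}$ minimize $\|F(x)\|$ on $x_0+V$;

**EndFor.**

Each cycle adds at most three directions.

**Theorem 5.4.** *Let $F\in\mathcal F(\kappa)$. For every $x_0$, Algorithm 5.3 has the following properties.*

(i) *The bound* (5.2) *holds.*

(ii) *If $F$ is symmetric and $k=\lceil4\sqrt\kappa\rceil$, then*

$$\|F(x_{j+1})\|^2\le\kappa\,2^{-\lfloor j/k\rfloor}\|F(x_0)\|^2.$$

(iii) *If $F(x)=Ax-b$, then, until termination, $x_j$ is the iterate of linear GCR after $3j$ steps.*

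**Proof.** The affine space in step (3) contains the line $y_j+\tau d_j$. So (i) follows from Theorem 5.2.

For (ii), we use the argument of Nemirovski and Yudin [15]. Write $F=\nabla f$ and $\Delta_j=f(z_j)-f(x^*)$. The points $z_j$ minimize $f$ on nested affine spaces, and the space for $z_{j+1}$ contains $z_j-F(z_j)/M$. Hence

$$\|F(z_j)\|^2\le2M(\Delta_j-\Delta_{j+1}).$$

The vectors $F(z_j)$ are mutually orthogonal. For $j\ge i$, convexity and the Galerkin condition give $\Delta_j\le\langle F(z_j),z_i-x^*\rangle$. Summing over $i\le j<i+k$ yields

$$k\Delta_{i+k}\le(2M\Delta_i)^{1/2}(2\Delta_i/m)^{1/2}\le2\sqrt\kappa\,\Delta_i .$$

Thus $\Delta_{i+k}\le\Delta_i/2$. Statement (ii) follows from

$$\|F(x_{j+1})\|^2\le\|F(z_j)\|^2\le2M\Delta_j,\qquad\Delta_0\le\|F(x_0)\|^2/(2m).$$

For (iii), let $\mathcal K_n=\operatorname{span}\{A^iF(x_0):0\le i<n\}$, and suppose that a cycle begins with $V=\mathcal K_n$. The residual $F(x_j)$ lies in $\mathcal K_{n+1}$. Unless it is zero, it does not lie in $V$, since a step along it would decrease the residual norm. Adding it therefore gives $\mathcal K_{n+1}$.

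Since $c_j>0$, adding $F(y_j)=F(x_j)-c_jAF(x_j)$ gives $\mathcal K_{n+2}$. Finally, $F(z_j)$ lies in $\mathcal K_{n+3}$ and is orthogonal to $\mathcal K_{n+2}$. Unless it is zero, adding it gives $\mathcal K_{n+3}$. The statement follows by induction. $\square$

By Remark 2.4, the orders $\kappa$ and $\sqrt\kappa$ in (i) and (ii) cannot be improved by methods that search in the span of residuals.

## 6. Implementation details

Inexact line search was left for future work in [4]. In Algorithm 5.1, neither scalar problem has to be solved accurately.

**Proposition 6.1.** *Let $F\in\mathcal F(\kappa)$. Let $c>0$, $y=x-cF(x)$ and $d=F(x)-F(y)$ satisfy*

$$|\langle F(y),d\rangle|\le\tfrac12\langle F(x),d\rangle. \tag{6.1}$$

*Let $x_+$ have the smallest residual norm among finitely many points $y+\tau d$. Assume that the trial values include $\tau=0$ and some $\tau\in[1/(4M),1/(2M)]$. Then*

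$$\|F(x_+)\|^2\le\Big(1-\frac1{24\kappa}\Big)\|F(x)\|^2 .$$

**Proof.** Scale as in Theorem 5.2, and put $b=\langle F(x),d\rangle\ge mc$ and $D=\|d\|$. By (6.1), $b/2\le D^2\le3b/2$. Hence

$$\|F(y)\|^2=1-2b+D^2\le1-mc/2,$$

which suffices for $c\ge1/12$.

For $c<1/12$, take a trial value $\tau\in[\frac14,\frac12]$ and put $w=F(y+\tau d)-F(x)$. Then $\|w+d\|\le\tau D$. Monotonicity gives

$$c\langle w,F(x)\rangle\le\tau\langle w,d\rangle\le-\tau(1-\tau)D^2\le-\tfrac3{16}D^2.$$

Therefore

$$\|F(y+\tau d)\|^2\le1-D^2\Big(\frac3{8c}-\frac94\Big)\le1-\frac{3D^2}{16c}\le1-\frac{3m}{32}.\qquad\square$$

Condition (6.1) holds in a neighborhood of every positive root of (5.1). Bracketing and bisection therefore find an admissible $c$ after finitely many evaluations of $F$. For the second search, it is enough to try $\tau=0$ and a geometric grid of ratio two whose range contains $1/(2M)$. No Jacobian is needed.

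## 7. Conclusions and future work

We have determined, up to absolute constants in $1-\rho$, the global worst-case factors of the exact minimal residual and Galerkin methods for strongly monotone Lipschitz equations. The order $1-\Theta(m^2/M^2)$ obtained in [4] for a short recurrence cannot be improved uniformly over this class by storing more residuals or by solving larger subspace problems exactly. What matters is the point at which the next residual is evaluated. The secant relation (5.1) supplies such a point and restores the order of the linear theory.

The results have three limitations. The dimensions and Hessian bounds of the examples depend on $N$, so they do not exclude faster convergence near the solution of a fixed smooth problem. Theorem 3.2 and Corollary 3.3 concern global minimization, and do not cover searches that stop at the first local minimum. Theorem 5.4 counts search directions, and does not include the work of solving the subspace problems.

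It remains to find the sharp constants and the dependence of the iteration count on a prescribed Hessian bound. Numerical tests of the secant methods are also needed.
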